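# Membership Queries, Martingales, and the Dimension of Circuit Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harkins and Hitchcock [9] converted exact learning algorithms into betting games, which answer membership queries by jumping ahead in a truth table. We ask how much of a learnable circuit class can be predicted without jumping ahead. Let $\mathcal C$ be a class such as $\mathrm{ACC}^0$, $\mathrm{TC}^0$, $\mathrm{NC}^1$ or P/poly. We show that if $\mathcal C$ is learnable in exponential time with $o(2^{n/2})$ membership and equivalence queries, then an ordinary martingale wins on $\mathcal C$ at the maximum possible rate: $\mathcal C$ has strong p-dimension 0. No cryptographic or derandomization assumption is used. The exponent $1/2$ is optimal for relativizing proofs. Relative to an oracle, P/poly is learnable with $2^{n/2+O(\sqrt n)}$ queries and yet contains a p-random language.

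## 1 Introduction

A learning algorithm for a circuit class is evidence that the class is small. Fortnow and Klivans [6] made this precise by deriving circuit lower bounds from algorithms in Angluin's model of exact learning [1]. There the learner may request the value of the target at a point (a membership query), or propose a hypothesis and receive a counterexample (an equivalence query). When only equivalence queries are used, Lindner, Schuler, and Watanabe [15] showed that the class is small in the sense of resource-bounded measure. This was later strengthened to dimension.

**Theorem 1.1.** (Gavaldà et al. [7], Hitchcock [11]) *If $\mathcal C$ is learnable in time $2^{O(n)}$ with $o(2^n)$ equivalence queries, then $\mathcal C$ has* p-*dimension 0.*

Informally, a gambler who reads a truth table from left to right can predict almost every bit. With membership queries much less is known. For learners that use only membership queries, Gavaldà et al. [7] obtained dimension 0 with polynomial space in place of polynomial time. Harkins and Hitchcock, who allow both kinds of queries, report that they found no way to simulate membership queries in a martingale. They used the betting games of Buhrman et al. [5], which choose the order in which they read the truth table.

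**Theorem 1.2.** (Harkins and Hitchcock [9]) *If $\mathcal C$ is learnable in time $2^{O(n)}$ with at most $2^{n-2}$ equivalence and membership queries, then a $2^{O(n)}$-time betting game succeeds on $\mathcal C$.*

This gives $\mathrm{EXP}\not\subseteq\mathcal C$. Klivans, Kothari, and Oliveira [14] sharpened the lower bound by a direct diagonalization, which again follows the order of the learner's queries.

Theorems 1.1 and 1.2 suggest a quantitative question. *If a circuit class is learnable with membership queries, how much of each truth table can be predicted from left to right?*

One might expect the answer to be almost none of it. Consider a truth table that is pseudorandom except for its last few entries, which spell out the key. A learner reads the key at once, while a martingale reaches it when little is left to bet on. Nor does the known simulation of betting games by martingales [5] help, since it assumes pseudorandom generators and yields only measure 0.

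However, a learner for a circuit class must also learn other functions built from the target, and this changes the answer. Call a class *closed* if it is closed under nonuniform $\mathrm{AC}^0[\oplus]$ reductions. The nonuniform classes $\mathrm{AC}^0[\oplus]$, $\mathrm{ACC}^0$, $\mathrm{TC}^0$, $\mathrm{NC}^1$, and P/poly are all closed. Our main result is the following.

**Theorem 1.3.** *If a closed class $\mathcal C$ is learnable in exponential time with $q_{\rm mem}$ membership queries and $q_{\rm eq}$ equivalence queries, and*
$$(q_{\rm mem}+1)\,q_{\rm eq}=o(2^n),$$
*then $\mathcal C$ has strong* p-*dimension 0.*

This covers $2^{n^{o(1)}}$ queries, the notion of efficiency in [6,9], with much room to spare. Like the results of those papers, it can be read as a hardness theorem: positive dimension alone forces a learner to make $\Omega(2^{n/2})$ queries infinitely often.

The proof has two steps.

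(i) Cut part of the truth table into blocks. Give each block a *tag*, which is a hash of bits sampled at every distance scale to the left of the block's end. Run the learner on the set of pairs (block number, tag).

(ii) On reaching block $u$, the martingale knows all earlier tags. It simulates the learner and answers "no" to queries about the other tags. Unless the learner spends an equivalence query on block $u$, it must name the correct tag of some block $j\ge u$. If this happens for many choices of samples and hash, we can decode an approximation to *all* the blocks from $u$ to $j$.

Thus a learner that jumps ahead has to predict what it jumps over. The tags need about $\log q_{\rm mem}$ bits, and the block numbers need somewhat more than $\log q_{\rm eq}$ bits. Both must fit into one example, which explains the product in Theorem 1.3. Our proof relativizes, and just beyond this bound its conclusion can fail completely.

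**Theorem 1.4.** *For every $0<\alpha<1$ there is an oracle relative to which* P/poly *is learnable in time $2^{O(n)}$ with $\lceil 2^{\alpha n}\rceil$ membership queries and $2^{(1-\alpha)n+O(\sqrt n)}$ equivalence queries, but* P/poly *contains a* p-*random language.*

Relative to this oracle, the betting game of Theorem 1.2 cannot be replaced by a martingale, even for P/poly.

Attaching tags to examples in order to neutralize membership queries is an idea of Angluin and Kharitonov [2], who used secure signatures. Our tags need no security, because a forgery is useful to us as a prediction. The decoding uses the view of extractors as list-decodable codes (see Trevisan [19]) and an approximate list-decoding lemma for direct products in the spirit of Impagliazzo et al. [12]. Sequence prediction has also been studied through one-way functions and time-bounded Kolmogorov complexity; see the survey [8].

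Section 2 contains the definitions. We prove Theorem 1.3 in section 3 and Theorem 1.4 in section 4.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. We identify a language $A$ with its characteristic sequence and write $A{\upharpoonright}N$ for its first $N$ bits. The $2^n$ bits belonging to strings of length $n$ form $A_{=n}$, which we also regard as a Boolean function on $\Sigma^n$. We write $\log$ for the base 2 logarithm. Random choices are uniform and independent unless stated otherwise.

### 2.1 Martingales and Dimension

**Definition 2.1.** (Lutz [17]) A *martingale* is a function $d:\Sigma^*\to[0,\infty)$ with $2d(w)=d(w0)+d(w1)$ for all $w$. It *succeeds* on $A$ if $d(A{\upharpoonright}N)$ is unbounded. It is a p-*martingale* if it is rational-valued and computable in time polynomial in $|w|$. A class has p-*measure 0* if one p-martingale succeeds on all its members. A language is p-*random* if no p-martingale succeeds on it.

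Requiring exact rational values does not change these notions [13]. Note that a p-martingale has $2^{O(n)}$ time to bet on a string of length $n$.

**Definition 2.2.** (Lutz [18], Athreya et al. [3]) The *strong* p-*dimension* $\mathrm{Dim}_{\rm p}(\mathcal C)$ is the infimum of all $s\ge0$ for which there is a p-martingale $d$ such that every $A\in\mathcal C$ satisfies
$$d(A{\upharpoonright}N)\ge 2^{(1-s)N}$$
for all sufficiently large $N$. Requiring this only for infinitely many $N$ gives the p-*dimension* $\dim_{\rm p}(\mathcal C)$.

We have $\dim_{\rm p}(\mathcal C)\le\mathrm{Dim}_{\rm p}(\mathcal C)\le1$, and a class of p-dimension less than 1 has p-measure 0.

### 2.2 Exact Learning

A *learner* is a deterministic algorithm that receives $n$ and asks questions about a target $F:\Sigma^n\to\Sigma$. A *membership query* $x$ returns $F(x)$. An *equivalence query* is a hypothesis $H:\Sigma^n\to\Sigma$, and it returns either "yes" or a point where $H$ and $F$ differ. Since our learners have exponential time, we take hypotheses to be arbitrary truth tables.

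The learner *learns* $F$ within given time and query bounds if, however the counterexamples are chosen, it ends with a correct equivalence query within those bounds.

**Definition 2.3.** A class of languages $\mathcal C$ is $(q_{\rm mem},q_{\rm eq})$-*learnable* if there is a constant $c$ with the following property. For every $B\in\mathcal C$ there is a learner that, for all sufficiently large $n$, learns $B_{=n}$ in time $2^{n^c}$ with at most $q_{\rm mem}(n)$ membership queries and at most $q_{\rm eq}(n)$ equivalence queries.

We let the learner depend on $B$ so that it may know a polynomial bound on the circuit size. This only weakens the hypothesis of our main theorem.

**Definition 2.4.** A class $\mathcal C$ is *closed* if, for every $A\in\mathcal C$, it contains every language computed by nonuniform constant-depth, polynomial-size circuits with NOT gates, unbounded fan-in AND, OR, and parity gates, and oracle gates for $A$.

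### 2.3 Hashing

We use the leftover hash lemma in the following form.

**Lemma 2.5.** (Håstad et al. [10]) *Let $Z\subseteq\mathbb F_2^K$ be nonempty. Choose $z\in Z$, $y\in\mathbb F_2^\ell$, and an affine map $h:\mathbb F_2^K\to\mathbb F_2^\ell$ at random. The statistical distance between $(h,h(z))$ and $(h,y)$ is at most $\frac12\sqrt{2^\ell/|Z|}$.*

## 3 Exact Learning and Martingales

**Theorem 3.1.** *If $\mathcal C$ is closed and $(q_{\rm mem},q_{\rm eq})$-learnable, then*
$$\mathrm{Dim}_{\rm p}(\mathcal C)\le 16\,\limsup_{n\to\infty}\frac{(q_{\rm mem}(n)+1)\,q_{\rm eq}(n)}{2^n}.$$

Most of the work is to bet on a single finite string. Fix a learner $\mathcal L$, a time bound $T$, and integers $m\ge3$ and $2\le\ell\le m$. Put
$$M=2^{m-\ell},\qquad b=2^{m+\ell},\qquad k=m^2 .$$
Divide a string $w=w[0]\cdots w[4^m-1]$ into $M$ *blocks* $w_1,\dots,w_M$ of length $b$. Write $w_{<u}=w_1\cdots w_{u-1}$, and set $w[i]=0$ for $i<0$.

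**The tagged concept.** For $0\le r<m$ let $D_r=\{1,\dots,2^rb\}$. The function
$$W_{j,r}:D_r\to\Sigma,\qquad W_{j,r}(x)=w[jb-x]$$
reads backwards through the $2^r$ blocks ending with block $j$.

A *seed* is a pair $\sigma=(X,h)$. Here $X=(x_{r,i})$ consists of offsets $x_{r,i}\in D_r$ for $0\le r<m$ and $1\le i\le k$, and $h:\mathbb F_2^{mk}\to\mathbb F_2^\ell$ is affine. Since $|D_r|\le2^{3m}$, there are $2^{O(m^4)}$ seeds. Define
$$z_j(X)=\big(W_{j,r}(x_{r,i})\big)_{r,i}\in\Sigma^{mk}.$$
Identify $\Sigma^m$ with $\{1,\dots,M\}\times\Sigma^\ell$, ordered lexicographically, and call $\{j\}\times\Sigma^\ell$ *row* $j$. The *tagged concept* $F_{w,\sigma}:\Sigma^m\to\Sigma$ is given by
$$F_{w,\sigma}(j,y)=1\iff y=h(z_j(X)).$$
Each row has exactly one positive example. The rows before $u$ are determined by $\sigma$ and $w_{<u}$.

Call $w$ *$q$-easy* if, for every seed $\sigma$, the learner $\mathcal L$ learns $F_{w,\sigma}$ in time $T$ with fewer than $2^{\ell-2}$ membership queries and at most $q$ equivalence queries.

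**The simulation.** Given $\sigma$ and $w_{<u}$, we build a set $\Lambda_u(\sigma)$, initially empty, by running $\mathcal L$ on input $m$ as follows.

- A membership query in a row before $u$ is answered correctly.
- Any other membership query is answered 0 and is added to $\Lambda_u(\sigma)$.
- If a hypothesis errs in a row before $u$, we return the least counterexample.
- If a hypothesis is correct on all rows before $u$, the simulation ends. If it has exactly one positive example in row $u$, we first add that example to $\Lambda_u(\sigma)$.

We abandon the run, keeping the current set, if $\mathcal L$ halts, exceeds $T$ steps, or attempts its $2^{\ell-2}$-th membership query. Thus $\Lambda_u(\sigma)$ lies in rows $u,\dots,M$, and
$$|\Lambda_u(\sigma)|\le 2^{\ell-2}.\tag{3.1}$$
Call $u$ *good* for $w$ if $\Lambda_u(\sigma)$ contains a positive example of $F_{w,\sigma}$ for at least half of the seeds. Otherwise call it *bad*.

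**Lemma 3.2.** *If $w$ is $q$-easy, then at most $2q$ indices are bad.*

*Proof.* For each $\sigma$, consider the *true run* of $\mathcal L$ on $F_{w,\sigma}$, in which the least counterexample is always returned. Suppose $\Lambda_u(\sigma)$ contains no positive example. Then all membership queries in the simulation were answered correctly, so the simulation is an initial part of the true run.

The true run respects the bounds and ends with a correct hypothesis. Hence the simulation is not abandoned, and it ends at a hypothesis that is correct on the rows before $u$. That hypothesis errs in row $u$, since otherwise the positive example of row $u$ would be in $\Lambda_u(\sigma)$. So the true run receives a counterexample in row $u$.

For each bad $u$, this happens for more than half of the seeds. Each true run receives at most $q$ counterexamples, so averaging over $\sigma$ proves the lemma. ∎

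To exploit a good index, we need to approximate a function given a small chance of guessing $k$ of its values at once. Let $D$ be a finite set and let $G$ be a randomized map from $D^k$ to $\Sigma^k$. For $0\le i\le k$, $x\in D^i$, and $\beta\in\Sigma^i$, put
$$p(x,\beta)=\Pr_{x'\in D^{k-i},\,G}\big[G(x,x')\text{ begins with }\beta\big].$$
For $i<k$, define $g_{x,\beta}:D\to\Sigma$ by letting $g_{x,\beta}(y)$ be the bit $a$ that maximizes $p((x,y),\beta a)$, with ties going to 0. These functions depend only on $G$.

**Lemma 3.3.** *Let $W:D\to\Sigma$. Suppose that $G(x_1,\dots,x_k)=W(x_1)\cdots W(x_k)$ with probability at least $\gamma>0$ over $x_1,\dots,x_k$ and $G$. Then some $g_{x,\beta}$ differs from $W$ on at most a $4\ln(1/\gamma)/k$ fraction of $D$.*

*Proof.* Let $\varepsilon$ be the least fraction of errors of any $g_{x,\beta}$. Choose $x_1,\dots,x_k$ at random and let
$$p_i=p\big((x_1,\dots,x_i),\,W(x_1)\cdots W(x_i)\big).$$
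Then $p_0=1$ and $\mathbb E[p_k]\ge\gamma$.

Fix $x=(x_1,\dots,x_i)$ with $i<k$, and let $\beta=W(x_1)\cdots W(x_i)$. Put $s(y)=p((x,y),\beta0)+p((x,y),\beta1)$, so that $\mathbb E_y[s(y)]=p_i$. Let $\omega(y)=1/2$ if $g_{x,\beta}(y)\ne W(y)$, and $\omega(y)=1$ otherwise. When $x_{i+1}=y$, the definition of $g_{x,\beta}$ gives $p_{i+1}\le s(y)\omega(y)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{x_{i+1}}\big[\sqrt{p_{i+1}}\,\big]\le\sqrt{\mathbb E[s]\,\mathbb E[\omega]}\le\sqrt{p_i}\,\sqrt{1-\varepsilon/2}.$$
Therefore $\gamma\le\mathbb E[p_k]\le\mathbb E[\sqrt{p_k}]\le(1-\varepsilon/2)^{k/2}\le e^{-\varepsilon k/4}$. ∎

**Lemma 3.4.** *Given $u\le j\le M$ and $w_{<u}$, one can compute in time $2^{O(m^4)}T^{O(1)}$ a nonempty list $E_{u,j}$ of $2^{O(m^3)}$ strings of length $(j-u+1)b$, with the following property. If $u$ is good for $w$, then for some $j\ge u$, a member of $E_{u,j}$ differs from $w_u\cdots w_j$ in at most a $28/m$ fraction of its positions.*

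*Proof.* Let $\Lambda_{u,j}(\sigma)=\{y\mid(j,y)\in\Lambda_u(\sigma)\}$ and $\eta=2^{-m-1}$. For $z\in\Sigma^{mk}$ define
$$\mathrm{adv}_j(X,z)=\Pr_h\big[h(z)\in\Lambda_{u,j}(X,h)\big]-\Pr_{h,\;y\in\Sigma^\ell}\big[y\in\Lambda_{u,j}(X,h)\big],$$
and let $Z_j(X)=\{z\mid \mathrm{adv}_j(X,z)\ge\eta\}$.

If $Z_j(X)$ is nonempty and $z$ is random in it, the test "$y\in\Lambda_{u,j}(X,h)$" distinguishes $(h,h(z))$ from a random pair $(h,y)$ with advantage at least $\eta$. Lemma 2.5 therefore gives
$$|Z_j(X)|\le\frac{2^\ell}{4\eta^2}\le2^{3m}.\tag{3.2}$$

Let $r$ be least with $2^r\ge j-u+1$. Then $r<m$ and $2^r<2(j-u+1)$. Define a randomized map $G:D_r^k\to\Sigma^k$ as follows. It uses its input as the offsets $x_{r,1},\dots,x_{r,k}$ and chooses the other offsets of $X$ at random. It then picks a random $z\in Z_j(X)$ and outputs $z_{r,1}\cdots z_{r,k}$. If $Z_j(X)$ is empty, it outputs $0^k$.

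For each function $g=g_{x,\beta}$ associated with $G$, put into $E_{u,j}$ the string
$$g\big((j-u+1)b\big)\cdots g(2)\,g(1).$$
There are $\sum_{i<k}(2|D_r|)^i=2^{O(m^3)}$ such functions. The construction uses only $w_{<u}$. All its probabilities can be computed exactly within the stated time, by enumerating the seeds and the vectors $z$.

Now suppose $u$ is good. By the definition of goodness and (3.1),
$$\sum_{j=u}^M\mathbb E_X\big[\mathrm{adv}_j(X,z_j(X))\big]\ge\frac12-\frac14=\frac14 .$$
Fix a $j$ whose term is at least $1/(4M)\ge2\eta$. Since $\mathrm{adv}_j\le1$, we have $z_j(X)\in Z_j(X)$ with probability at least $\eta$. By (3.2), the map $G$ for this $j$ outputs the values of $W_{j,r}$ on its input with probability at least $\eta2^{-3m}=2^{-4m-1}$.

By Lemma 3.3, some $g_{x,\beta}$ differs from $W_{j,r}$ on a fraction of $D_r$ that is at most
$$\frac{4(4m+1)\ln2}{m^2}\le\frac{14}{m}.$$
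The offsets $1,\dots,(j-u+1)b$ address exactly the bits of $w_u\cdots w_j$, and they make up more than half of $D_r$. The fraction of errors among them is thus at most $28/m$. ∎

We combine these lists by the usual method of mixing experts [16].

**Lemma 3.5.** *There is a probability distribution $P$ on $\Sigma^{4^m}$, depending only on $\mathcal L,T,m,\ell$, with these properties.*

1. *The probability of any prefix is rational and computable in time $2^{O(m^4)}T^{O(1)}$.*
2. *For every $w$, $\ \log(1/P(w))\le4^m+M$.*
3. *For every $q$-easy $w$, $\ \log(1/P(w))\le4^m\big(2q/M+O(\log m/m)\big)$, with an absolute implied constant.*

*Proof.* We specify the distribution of block $v$ given $w_{<v}$. For all $u\le v\le j$, take each member of $E_{u,j}$ and extract the part aligned with block $v$. This gives a nonempty list of $2^{O(m^3)}$ *candidates*, computable from $w_{<v}$.

With probability $1/2$, let the block be uniformly random. Otherwise choose a random candidate and flip each of its bits independently with probability $1/m$. This is an explicit mixture of product distributions, so property 1 holds.

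Define the *cost* of block $v$ to be $\log(1/P(w_v\mid w_{<v}))$. It is always at most $b+1$, which gives property 2. If some candidate differs from $w_v$ in $\Delta$ positions, then the cost is at most
$$O(m^3)+\Delta\log m+b\log\frac m{m-1}=\Delta\log m+O(b/m),\tag{3.3}$$
where we used $b\ge2^m$.

Let $w$ be $q$-easy, and scan its blocks starting from $u=1$. If $u$ is bad, set block $u$ aside and continue from $u+1$. If $u$ is good, take the interval $u,\dots,j$ given by Lemma 3.4 and continue from $j+1$.

By Lemma 3.2, the blocks set aside cost at most $2qb+M$ in total. By Lemma 3.4, the other blocks have candidates whose errors total at most $(28/m)4^m$. Summing (3.3) over these blocks gives property 3. ∎

*Proof of Theorem 3.1.* Let $\rho$ be the limit superior in the statement. We may assume that $\mathcal C$ is nonempty, that $\rho<1/16$, and that the constant $c$ of Definition 2.3 is an integer with $c\ge4$.

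We first define the martingale. At length $n$ let $m=\lfloor n^{1/c}\rfloor$. If $m\ge3$, cut the $2^n$ bits for that length into consecutive *segments* of length $4^m$. Fix an effective enumeration of all learners. Let $P_m$ be the average of the distributions of Lemma 3.5 over the first $m$ learners and all $2\le\ell\le m$, with $T=2^{m^c}$.

Let $\mu$ be the measure that draws each segment independently from the appropriate $P_m$, and draws the finitely many bits with $m<3$ uniformly. Set
$$d(v)=2^{|v|}\mu(v),$$
where $\mu(v)$ is the probability of the prefix $v$. This is a positive martingale. Since $m^4\le m^c\le n$, it is computable in time $2^{O(n)}$ on prefixes that end at length $n$. Hence $d$ is a p-martingale.

Now fix $A\in\mathcal C$. Let $\ell(m)$ be the least $\ell\ge2$ with $2^{\ell-2}>q_{\rm mem}(m)$. Then
$$2^{\ell(m)}<8\,(q_{\rm mem}(m)+1).\tag{3.4}$$
For large $m$ we have $q_{\rm eq}(m)\ge1$, so $\rho<1/16$ implies $\ell(m)\le m$. For such $m$, let $\mathcal F_m$ be the set of all tagged concepts $F_{w,\sigma}$ with parameters $m$ and $\ell(m)$, where $\sigma$ is any seed and $w$ is any segment of $A$ at a length $n$ with $\lfloor n^{1/c}\rfloor=m$.

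Every member of $\mathcal F_m$ has a constant-depth circuit of size $m^{O(1)}$ of the kind in Definition 2.4. The seed is hardwired, as are the $n-2m$ address bits that select the segment. On input $(j,y)$, the circuit computes the $m^3$ numbers $jb-x_{r,i}$, using that subtraction is in $\mathrm{AC}^0$. It obtains $z_j(X)$ by querying $A$ on strings of length $n<(m+1)^c$, substituting 0 at negative positions. It then evaluates $h$ with parity gates and compares the result with $y$. Consequently, every language $B$ with $B_{=m}\in\mathcal F_m$ for all large $m$ belongs to $\mathcal C$.

We claim that a single learner learns all members of $\mathcal F_m$, for all large $m$, within the bounds of Definition 2.3. Suppose instead that every learner fails on some member of $\mathcal F_m$ for infinitely many $m$. List the learners so that each occurs infinitely often. Choose $m_1<m_2<\cdots$ and $B_{=m_i}\in\mathcal F_{m_i}$ such that the $i$-th listed learner fails on $B_{=m_i}$. At all other large lengths, choose $B_{=m}\in\mathcal F_m$ arbitrarily. Then $B\in\mathcal C$, and every learner fails on $B$ infinitely often. This contradiction proves the claim.

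For large $m$, the learner from the claim is among the first $m$. With this learner and $\ell=\ell(m)$, every segment $w$ of $A$ of length $4^m$ is $q_{\rm eq}(m)$-easy. Lemma 3.5 and (3.4) give
$$\log\frac1{P_m(w)}\le2\log m+4^m\left(\frac{2\,q_{\rm eq}(m)\,2^{\ell(m)}}{2^m}+O\Big(\frac{\log m}m\Big)\right)\le(16\rho+o(1))\,4^m .$$
Extending $A{\upharpoonright}N$ to the end of its last segment adds $o(N)$ bits and does not increase its probability. Summing over segments, we obtain $\log(1/\mu(A{\upharpoonright}N))\le(16\rho+o(1))N$. That is,
$$d(A{\upharpoonright}N)\ge2^{(1-16\rho-o(1))N}.$$
Since $d$ does not depend on $A$, we conclude that $\mathrm{Dim}_{\rm p}(\mathcal C)\le16\rho$. ∎

Theorem 1.3 is the case $\rho=0$. The betting game of [9] also succeeds on languages that agree with the class only at infinitely many lengths, and so does our martingale.

**Corollary 3.6.** *Let $\mathcal C$ be closed and learnable with $o(2^{n/2})$ queries of each kind. Then $\mathrm{Dim}_{\rm p}(\mathcal C)=0$, and the class*
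$$\{A\mid(\exists B\in\mathcal C)(\exists^\infty n)\ A_{=n}=B_{=n}\}$$
*has* p-*dimension at most $1/2$. In particular, it has* p-*measure 0.*

*Proof.* The first statement is Theorem 3.1 with $\rho=0$. By property 2 of Lemma 3.5, on any language the martingale $d$ reaches length $n$ with capital at least $2^{-o(2^n)}$. Its bets at length $n$ do not depend on earlier lengths. So along the lengths with $A_{=n}=B_{=n}$, it multiplies its capital by $2^{(1-o(1))2^n}$, after which it has read fewer than $2^{n+1}$ bits. ∎

**Corollary 3.7.** *Let $\mathcal C$ be a closed class with $\mathrm{Dim}_{\rm p}(\mathcal C)>\delta>0$. If $\mathcal C$ is $(q_{\rm mem},q_{\rm eq})$-learnable, then $(q_{\rm mem}(n)+1)\,q_{\rm eq}(n)>\delta\,2^{n-4}$ for infinitely many $n$.*

We used the learners only as black boxes. Hence all results of this section hold when the learners and the martingale are given the same oracle $O$. In particular, they apply to the closed class $\mathrm P^O/\mathrm{poly}$.

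## 4 Exact Learning and Random Languages

We now show that a relativizing proof cannot improve the bound $o(2^n)$ in Theorem 1.3 by more than a factor of $2^{O(\sqrt n)}$.

**Theorem 4.1.** *For every $0<\alpha<1$ there is an oracle $O$ with the following properties.*

1. *$\mathrm P^O/\mathrm{poly}$ contains a language that is* p-*random relative to $O$.*
2. *A single learner with oracle $O$ learns every language in $\mathrm P^O/\mathrm{poly}$ at all sufficiently large lengths $n$. It uses time $2^{O(n)}$, at most $\lceil2^{\alpha n}\rceil$ membership queries, and $2^{(1-\alpha)n+O(\sqrt n)}$ equivalence queries.*

*Proof.* We choose a language $A$ at random and code it into $O$ at locations given by advice, as in Wilson's constructions [20]. The oracle also contains tables that map the values of a target on a fixed sample to an approximation of that target. The difficulty is that martingales can consult these tables too. When one does, we fill in the entry using only the part of $A$ revealed so far. An Occam argument [4] will show that these early entries are almost certainly correct.

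**The samples.** For $n\ge1$ put
$$S=S(n)=2^{\lceil\sqrt n\rceil},\qquad N_n=2^{S+1}-1,\qquad K=S^3\,2^{(1-\alpha)n}.$$
Let $\mathcal D_n(A)$ be the set of functions on $\Sigma^n$ computed by circuits with at most $S$ wires and oracle gates for $A$. It has $2^{O(S^2)}$ members and is determined by $A{\upharpoonright}N_n$. Call two functions on $\Sigma^n$ *far* if they differ at more than $K$ points.

For $Q\subseteq\Sigma^n$ and $w\in\Sigma^*$, choose independent random languages $A,A'$ extending $w$. Let $\delta_Q(w)$ be the probability that some $f\in\mathcal D_n(A)$ and $f'\in\mathcal D_n(A')$ are far but agree on $Q$.

If $Q$ consists of $\lceil2^{\alpha n}\rceil$ random points, a fixed far pair agrees on $Q$ with probability at most $e^{-S^3}$. Hence $\mathbb E_Q[\delta_Q(w)]\le2^{O(S^2)}e^{-S^3}$ for every $w$. By Jensen's inequality and averaging, we can fix a set $Q_n$ of at most $\lceil2^{\alpha n}\rceil$ points such that $\delta_n=\delta_{Q_n}$ satisfies
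$$\sum_{t=0}^{N_n}\ \mathbb E_{w\in\Sigma^t}\Big[\sqrt{\delta_n(w)}\Big]\le2^{O(S^2)}e^{-S^3/2}.\tag{4.1}$$

**The table entries.** Let $a:Q_n\to\Sigma$. A function $g:\Sigma^n\to\Sigma$ is *wrong* for $(a,A)$ if it is far from some $f\in\mathcal D_n(A)$ that extends $a$. Let $g_{n,a,w}$ be the lexicographically first function that minimizes the probability of being wrong for $(a,A)$, over a random $A$ extending $w$. Call this minimum $\varphi$. We claim that
$$\varphi\le\sqrt{\delta_n(w)}.\tag{4.2}$$
A function can be wrong for $(a,A')$ only if $\mathcal D_n(A')$ contains an extension $f'$ of $a$. So a random $A'$ extending $w$ has such an $f'$ with probability at least $\varphi$. For each such $A'$, minimality shows that $f'$ is wrong for $(a,A)$ with probability at least $\varphi$ over an independent $A$ extending $w$. When both events occur, we have a far pair that agrees on $Q_n$. Thus $\delta_n(w)\ge\varphi^2$, proving (4.2).

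**The oracle.** We will choose a function $H_n(a):\Sigma^n\to\Sigma$ for each $a:Q_n\to\Sigma$, and a *key* $\kappa_n$ of length $(n+2)^2$ for each $n\ge0$. The oracle $O$ consists of the strings

- $\langle0,0^{2^n},x\rangle$ with $x\in Q_n$;
- $\langle1,0^{2^n},a,x\rangle$ with $H_n(a)(x)=1$;
- $\langle2,\kappa_{|x|},x\rangle$ with $x\in A$.

Let $R_1,R_2,\dots$ enumerate the oracle machines. Stage $t=0,1,2,\dots$ uses only $w=A{\upharpoonright}t$ and has three steps.

(a) If $t=2^{n+1}-1$, let $\kappa_n$ be the least string of length $(n+2)^2$ that has not appeared as the key of an earlier query. At this point $w$ determines $A_{=n}$.

(b) For each $n$ with $N_n=t$, set every undefined entry $H_n(a)$ to $g_{n,a,w}$.

(c) Run each of $R_1,\dots,R_t$ on $w$ for $2^{\lceil\log(t+1)\rceil^2}$ steps. If a query concerns an undefined entry $H_n(a)$, first set that entry to $g_{n,a,w}$. A query $\langle2,\kappa,x\rangle$ with $\kappa_{|x|}$ not yet chosen is answered "no". All other answers are already determined.

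The number of queries made before stage $2^{n+1}-1$ is at most
$$2^{n+1}\cdot2^{n+1}\cdot2^{(n+1)^2}<2^{(n+2)^2}.\tag{4.3}$$
Hence a key is always available in step (a), and all answers given in step (c) agree with the final oracle. We show that both properties hold with probability 1 over $A$.

**Randomness.** With the keys as advice, $A\in\mathrm P^O/\mathrm{poly}$.

For each $i$, define a martingale $d_i$ with initial capital 1 as follows. If $R_i$ outputs a rational number in $[0,1]$ at stage $|w|$, then after $w$ the martingale bets that fraction of its capital on 1 and the rest on 0. Otherwise it bets evenly. The construction through stage $|w|$ depends only on $w$, so $d_i$ is a fixed martingale, independent of $A$. A martingale succeeds only on a set of Lebesgue measure 0. Thus with probability 1, no $d_i$ succeeds on $A$.

Suppose that a p-martingale $d$ relative to $O$ succeeds on $A$. Then $d$ is positive on all prefixes of $A$, and some $R_i^O$ computes $d(w1)/(2d(w))$ on those prefixes in polynomial time. Step (c) completes this computation at all but finitely many stages, and at the remaining stages $d_i$ bets evenly. So along $A$, the martingale $d_i$ is eventually a positive constant multiple of $d$, and it succeeds on $A$. Property 1 therefore holds with probability 1.

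**Learning $\mathcal D_n(A)$.** Fix $t<N_n$ and condition on $A{\upharpoonright}t=w$. The entries of $H_n$ defined at stage $t$ are determined by $w$. By (4.3) with $S$ in place of $n$, there are at most $2^{(S+2)^2}$ of them. By (4.2), each such $H_n(a)$ is wrong for $(a,A)$ with conditional probability at most $\sqrt{\delta_n(w)}$.

At stage $t=N_n$, the string $w$ determines $\mathcal D_n(A)$, so $\delta_n(w)$ is 0 or 1. If it is 0, then by (4.2) no entry defined in step (b) is wrong.

By (4.1), the probability that $H_n$ has any wrong entry is at most $2^{O(S^2)}e^{-S^3/2}$. This is summable over $n$. By the Borel–Cantelli lemma, with probability 1 only finitely many tables have a wrong entry.

The learner reads $Q_n$ from the oracle and makes membership queries at these points, obtaining answers $a$. It reads $H_n(a)$ and proposes it as a hypothesis. After each counterexample, it corrects that one value and tries again. For large $n$ and any target in $\mathcal D_n(A)$, it finishes in time $2^{O(n)}$ with at most $K+1$ equivalence queries.

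**Learning $\mathrm P^O/\mathrm{poly}$.** It remains to show that every $B\in\mathrm P^O/\mathrm{poly}$ has $B_{=n}\in\mathcal D_n(A)$ for all large $n$. A circuit for $B_{=n}$ queries $O$ only on strings of length $n^{O(1)}$. Because of the padding, it can access $Q_{n'}$ and $H_{n'}$ only for $n'=O(\log n)$.

The table $H_{n'}$ has $2^{O(S(n')^2)}$ nonzero entries. Indeed, (4.3) bounds the number defined in step (c). An entry defined in step (b) is the zero function unless its index $a$ extends to a member of $\mathcal D_{n'}(A)$.

Since $S(n')^2=2^{O(\sqrt{\log n})}=n^{o(1)}$, only $2^{n^{o(1)}}$ members of the first two parts of $O$ are short enough to be queried. We hardwire all of them. Queries to the third part are answered using hardwired keys and oracle gates for $A$. The resulting circuit has $2^{n^{o(1)}}$ wires, which is at most $S(n)$ for large $n$. This proves property 2. ∎

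The learner of Theorem 4.1 makes fewer than $2^{n-2}$ queries for large $n$, and the proof of Theorem 1.2 relativizes. This gives our last result.

**Corollary 4.2.** *There is an oracle relative to which a $2^{O(n)}$-time betting game succeeds on* P/poly, *but* P/poly *does not have* p-*measure 0.*

Theorem 4.1 limits only relativizing arguments. We do not know whether, without an oracle, every closed class that is learnable with $2^{n-2}$ queries has p-measure 0.
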